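# Order-Optimal Confusability Without Forecasts Using Cooperating Energy-Storage Devices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smart meters report consumption in enough detail to identify a household. A battery can perturb these reports. Laforet, Buchmann and Böhm measure its effect by $(\sigma,m)$-confusability, which they compute numerically for one feature at a time. We determine, up to absolute constants, how much storage it takes to guarantee this property for entire time series, and thus for all features at once, without forecasts or statistical assumptions. We compare with the battery needed by a planner who knows all future consumption, in the worst case over populations of $n\ge 2m$ households, for $T\ge3$ time intervals and $1/2\le\sigma\le1$.

If households can consult each other's consumption up to the current interval, the necessary and sufficient enlargement factor has order

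$$\min\Big\{\frac nm,\ \frac{\min\{\sqrt T,\ \sqrt{h\log_2(2+T/h)},\ h\}}{1-\sigma}\Big\},\qquad h=\log_2\Big(2+(1-\sigma)\frac nm\Big).$$

For fixed $\sigma<1$, a factor $O(\log(n/m))$ therefore suffices however long the meters run. Deterministic strategies need a factor of order $n/m$. Our strategy always respects the capacity and rate limits of a lossless battery and never feeds energy into the grid.

## 1. INTRODUCTION

Smart meters produce long and detailed records of the energy a household buys. These records act as fingerprints: features computed from them reveal their owner even after the identifier has been removed [7]. A rechargeable energy-storage device can counter this without falsifying the meter, since it changes when energy is bought.

Laforet, Buchmann and Böhm [14] ask which privacy guarantees such a device can give. They introduce $(\sigma,m)$-confusability. It requires each household to be confusable, with probability $\sigma$, with $m$ households whose private information is different. For noise based on the Irwin-Hall distribution, they compute this measure for individual features. Their experiments show that it is low for features covering long periods.

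This leaves the underlying question open. An attacker can choose other features, combine them and keep observing for years. A guarantee should therefore cover the entire time series. It should also say whether another strategy could manage with a much smaller device.

The device needed depends on the population, since households with very different consumption cannot be confused cheaply. We therefore compare strategies with the best that is possible for the population at hand.

**Scenario (Part 1).** *There are $n$ households with identical lossless devices. Their consumption over $T$ intervals is arbitrary. A clairvoyant planner knows all of it in advance and controls all devices. The overhead of a strategy is the factor by which capacity and (dis-)charging rate must grow so that it achieves $(\sigma,m)$-confusability whenever the planner does.*

**Scenario (Part 2, Cooperation).** *No forecast is available. A household may use the consumption of all households up to and including the current interval.*

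**Scenario (Part 2, Isolation).** *All households run the same strategy, each on its own consumption only.*

We determine the overhead up to absolute constants for all $n\ge2m$, $T\ge3$ and $1/2\le\sigma\le1$. Let

$$N=\frac nm,\quad \eta=1-\sigma,\quad h=\log_2(2+\eta N),\quad \Lambda=\min\Big\{\sqrt T,\ \sqrt{h\log_2(2+T/h)},\ h\Big\}.\tag{1}$$

Division by $\eta=0$ gives $\infty$.

| Strategies | Order of the overhead |
|---|---|
| Cooperating, randomized | $\min\{N,\ \Lambda/\eta\}$ |
| Cooperating, deterministic | $N$ |
| Isolated | $\sqrt T/\eta$ |

The first line is our main result. For fixed $\sigma<1$, the overhead stops growing at order $\log N$ once $T$ is polynomial in $N$. A logarithmically larger device thus replaces perfect knowledge of the future, over any horizon. The other two lines show that this takes both randomization and cooperation. The last line essentially follows from known results and is included for comparison.

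These are worst-case orders of growth. Our constants are not optimized and are too large for sizing real devices.

## 2. RELATED WORK

### 2.1 Privacy via Energy-Storage Devices

Early charging strategies flatten the consumption, without a guarantee [13]. Backes and Meiser [3] obtain differential privacy for individual appliances. Other work bounds the mutual information between actual and reported consumption, for Markov demand [15] or general demand [2]. None of this compares the households of a given population with each other, as confusability [14] does. We are not aware of an earlier optimality result for that measure. Farokhi and Sandberg [11] choose bounded battery noise that minimizes Fisher information. We use their squared-cosine density for short horizons and for isolated households.

### 2.2 Anonymity and Random Partitions

If all data is known in advance, clustering gives anonymity with a radius within a constant factor of the optimum [1]. Our lower bound shows that no constant factor is possible without forecasts.

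A random partition into sets of small diameter makes all nearby pairs confusable at once. The loss is $O(\log n)$ for $n$ points in any metric space [5], and of order $\sqrt T$ for the whole space $\ell_\infty^T$ [16]. Naor and Ren [17] prove $O(p^2\sqrt{\log n})$ for $n$ points in $L_p$, which gives $O(\log^2T\sqrt{\log n})$ in $\ell_\infty^T$. These partitions are built from the complete series. A charging strategy has to commit to each record before it learns which series will stay close.

### 2.3 Answering Queries Privately

Our strategy keeps a shrinking set of candidates and answers with their median. This idea comes from the median mechanism of Roth and Roughgarden [18], which also applies to general low-sensitivity queries [6]. With $2^h$ candidates, $T$ queries and fixed privacy parameters, its usual analysis [10] gives an error of order $\sqrt h\log T$ with high probability. We need a bound that holds with certainty and does not diverge with $T$. Dagan and Kur [8] obtain a certain bound from bounded noise, but it grows like $\sqrt T$.

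We borrow three further ideas. Cutting where a tail does not decay too quickly goes back to Seymour [19] and, for the maximum norm, to Indyk [12]. Fisher information is used to analyze sequential protocols in [4]. Our lower bound combines a reconstruction argument in the style of Dinur and Nissim [9] with Assouad's method [20].

## 3. FUNDAMENTALS

We first fix the model and then the guarantee we require. All proofs are in the appendix.

### 3.1 System Model

We use the model of [14]. In interval $t\in\{1,\dots,T\}$, a household has actual consumption $d(t)\ge0$ and charges $b(t)$ to its device. The meter reports the perturbed consumption $x(t)=d(t)+b(t)$. We write $D(t)$, $B(t)$ and $X(t)$ for the sums of these quantities over the first $t$ intervals.

Fix any capacity $C>0$ and rate $\tau>0$. A device of *size* $\kappa$ has capacity $\kappa C$ and maximum (dis-)charging rate $\kappa\tau$, and it starts half full. Define

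$$\|b\|=\max_t\ \max\Big\{\frac{|b(t)|}{\tau},\ \frac{2|B(t)|}{C}\Big\}.$$

The device can produce $x$ exactly if $\|x-d\|\le\kappa$. With any other initial load level we would still have $\|x-d\|\le2\kappa$, so letting strategies choose this level would only change constants.

A *population* consists of series $d_1,\dots,d_n$ and a label for each household. The label is the prediction target of [14], e.g., the employment status or the identity. A *strategy* assigns to each population distributions $P_1,\dots,P_n$ of feasible perturbed series. It may depend on $n,m,T$ and $\sigma$. We distinguish the following kinds:

- A *clairvoyant* strategy is unrestricted.
- A strategy is *cooperating* if, for all $i$ and $t$, the distribution of $x_i(1),\dots,x_i(t)$ does not depend on any consumption after interval $t$.
- A strategy is *isolated* if $P_i$ is a function of $d_i$ alone, and this function is the same for all $i$.

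### 3.2 Requirement

Guarantees for single features do not combine.

**Example 1.** *Household 1 reports $(1,1)$ or $(2,2)$, and Household 2 reports $(1,2)$ or $(2,1)$, each with probability $1/2$. Each single record is perfectly confusable. The two records together identify the household.*

We therefore apply the definition of [14] to the query that returns the whole series. TV denotes the total variation distance.

**Definition 1** (Confusability of time series)**.** *The confusability of households $i$ and $i'$ is*

$$\int\min\{\mathrm dP_i,\mathrm dP_{i'}\}=1-\mathrm{TV}(P_i,P_{i'}).$$

*A strategy is $(\sigma,m)$-confusable on a population if each household has confusability at least $\sigma$ with at least $m\ge1$ households whose label differs from its own.*

**Lemma 1.** *Let a strategy be $(\sigma,m)$-confusable on a population. Then every query on the perturbed series is $(\sigma,m)$-confusable. Moreover, an attacker who knows the population and receives the perturbed series of a uniformly random household names its owner with probability at most $1-\sigma+1/(m+1)$.*

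**Definition 2** (Overhead)**.** *A strategy is competitive if it is $(\sigma,m)$-confusable on every population on which some clairvoyant strategy with devices of size $1$ is. The overhead of a class of strategies is the infimum of the device sizes of its competitive members.*

## 4. LIMITS OF CONFUSABILITY

A planner only has to make each household confusable with $m$ others. A strategy without forecasts does not know which ones these will be.

**Example 2.** *The households can be ordered so that consecutive ones have consumed almost the same so far, while the first and the last are far apart. Tomorrow, two consecutive households will buy electric vehicles. From then on, each of the two can only be confused with the other. The planner prepares this one pair. Without a forecast, all consecutive pairs must be prepared, and doing so perfectly forces the whole chain to report the same series.*

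Replacing the chain by a high-dimensional cube gives the following bounds.

**Theorem 1.** *Let $n\ge2m$, $T\ge3$ and $1/2\le\sigma\le1$, and use the notation (1). There is an absolute constant $c>0$ such that the overhead is at least*

1. *$c\min\{N,\Lambda/\eta\}$ for cooperating strategies,*
2. *$cN$ for deterministic cooperating strategies,*
3. *$c\sqrt T/\eta$ for isolated strategies.*

The proof only uses populations on which the planner achieves $(1,m)$-confusability. It also covers strategies that know the labels or feed energy into the grid.

## 5. ACHIEVING CONFUSABILITY

We first remove the interaction between capacity and rate. We then give a guarantee for individual households and derive the overhead from it.

### 5.1 From Targets to (Dis-)Charging Rates

We represent a series $d$ by its *coordinates* $u\in\mathbb R^{2T}$, where

$$u_{2t-1}=d(t)/\tau,\qquad u_{2t}=2D(t)/C.$$

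Then $\|d-d'\|=\|u-u'\|_\infty$. Numbers $y_1,\dots,y_{2T}$ are *targets with error $R$* if $|y_j-u_j|\le R$ for all $j$. Targets need not be the coordinates of any series. A device can nevertheless follow them.

**Lemma 2.** *Targets with error $R$ can be turned into a series $x\ge0$ with $\|x-d\|\le2R$, such that $x(t)$ is a fixed function of $y_1,\dots,y_{2t}$ only.*

This conversion does not look at $d$, so it cannot increase the total variation distance between two households.

### 5.2 Fundamental Privacy Guarantee

A *reference* is a probability distribution $\nu$ on a finite list of series. Their $j$-th coordinates must be available when $y_j$ is computed. For cooperating households, the list is the population itself.

**Theorem 2.** *Let $\nu$ be a reference, let $s>0$ and $h\ge1$ be arbitrary, and let $\lambda$ be the smallest power of two that exceeds $\min\{h,\log_2(2+T/h)\}$. Algorithm 1 computes targets online. Their error is at most $28s\sqrt\lambda$, with certainty and on every input. If*

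$$\nu\{z:\|z-u\|_\infty\le s\}\ge2^{-h},\tag{2}$$

*then for every $v$ the distributions $Q_u$ and $Q_v$ of the targets satisfy*

$$\mathrm{TV}(Q_u,Q_v)\le\frac{9\sqrt h}{s}\,\|u-v\|_\infty .$$

*The same holds for the first $J$ targets if all distances are taken over the first $J$ coordinates.*

Condition (2) concerns one household at a time, so outliers do not invalidate the guarantee for the others. The reference can also be a public catalogue. Then no communication is needed.

**Example 3.** *Let $\nu$ be uniform on the piecewise linear series with $k$ knots, whose values at the knots come from a grid of $T$ levels. There are at most $T^{2k}$ of them. Take $h=2k\log_2T$ and $s=18\sqrt h$. A household within distance $s$ of such a trend has confusability at least $1/2$ with every household within distance $1$ of itself. The device size is $O(\sqrt k\log T)$. This is a provable counterpart of the trend preservation in [14].*

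### 5.3 The Optimal Overhead

**Theorem 3.** *Let $n\ge2m$, $T\ge3$ and $1/2\le\sigma\le1$, and use the notation (1). Up to absolute constant factors, the overhead equals*

1. *$\min\{N,\Lambda/\eta\}$ for cooperating strategies,*
2. *$N$ for deterministic cooperating strategies,*
3. *$\sqrt T/\eta$ for isolated strategies.*

*The finite bounds are attained by online strategies that ignore the labels and keep $x(t)\ge0$.*

These strategies achieve $(\sigma,m)$-confusability even if the planner only achieves $(\sigma',m)$-confusability for some $\sigma'>0$.

## 6. CHARGING STRATEGY

We now describe the algorithm behind Theorem 2. It has to meet two requirements:

1. A target must never be far from the actual coordinate.
2. The information leaked over all intervals must remain bounded.

Each household keeps a set $V$ of *candidates* from the reference. These are the series that are compatible with its random decisions so far. It usually takes their median as its target. We arrange that a decision leaks, up to a small remainder, no more than it is expected to shrink $V$. Series near the household always remain in $V$, which limits the total shrinkage.

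**Levels.** The *levels* are $\ell=1,2,4,\dots,\lambda$. Define offsets by

$$a_1=0,\qquad a_{2\ell}=a_\ell+8s\sqrt\ell .$$

Let $\mu$ be the distribution of the current coordinate under $\nu(\,\cdot\mid V)$, and let $M$ be its smallest median. The *upper level* $\ell^+$ is the smallest level $\ell<\lambda$ with

$$\mu\big((M+a_{2\ell},\infty)\big)>4^{-\ell}.\tag{3}$$

If there is none, then $\ell^+=\lambda$. In either case, $\ell=\ell^+$ satisfies

$$\mu\big((M+a_\ell,\infty)\big)\le2^{-\ell}.\tag{4}$$

For $\ell=1$ this holds because $M$ is a median. For $\ell>1$ it holds because (3) fails at $\ell/2$. The *lower level* $\ell^-$ is defined symmetrically, from the mass below $M-a_{2\ell}$.

**Tests.** For $r\in\mathbb R$, let $\varphi=(r-a_\ell)/(s\sqrt\ell)-4$ and

$$p_\ell(r)=\begin{cases}0&\text{if }\varphi\le-\pi/2,\\[2pt] \big(1+e^{-\ell\tan\varphi}\big)^{-1}&\text{if }|\varphi|<\pi/2,\\[2pt] 1&\text{if }\varphi\ge\pi/2.\end{cases}$$

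This function is continuously differentiable. Since $4-\pi/2>2$,

$$p_\ell(r)>0\ \Rightarrow\ r>a_\ell+2s,\qquad\quad p_\ell(r)<1\ \Rightarrow\ r<a_{2\ell}-2s.\tag{5}$$

**Algorithm 1** (Median Charging)**.** Initially, $V$ is the support of $\nu$. For $j=1,\dots,2T$:

1. If $V$ is empty, set $y_j=u_j$ and go to the next coordinate.
2. Compute $M$, $\ell^+$ and $\ell^-$ for coordinate $j$.
3. Draw UP with probability $p_{\ell^+}(u_j-M)$, DOWN with probability $p_{\ell^-}(M-u_j)$, and STOP otherwise.
4. On UP, keep only the candidates $z$ with $z_j>M+a_{\ell^+}$ and return to Line 1.
5. On DOWN, keep only those with $z_j<M-a_{\ell^-}$ and return to Line 1.
6. On STOP, keep only those with $M-a_{2\ell^-}\le z_j\le M+a_{2\ell^+}$. Set $y_j=M$ and go to the next coordinate.

We call one execution of Lines 2–6 a *round*. By (5), at most one of UP and DOWN has positive probability. Both remove a candidate, so the algorithm terminates. The reference enters only through a median and $O(\log\lambda)$ tail masses per round. For cooperating households, we assume that a coordinator or a secure protocol supplies these values.

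The window of level $\ell$ has width proportional to $\sqrt\ell$. This is just wide enough for the shrinkage of $V$ to pay for the leakage of the test. The widths also form a geometric series, so all levels together cost only a constant factor more storage than the last one.

## 7. CONCLUSIONS

We have determined the worst-case storage overhead of $(\sigma,m)$-confusability for entire time series, up to constants, for $\sigma\ge1/2$, $n\ge2m$ and $T\ge3$. For fixed $\sigma<1$, cooperating households can match a clairvoyant planner with devices that are larger by a factor $O(\log(n/m))$. For long horizons, no smaller order is possible.

As in [14], confusability hides which household produced a series. It does not hide what similar households have in common. We have not determined the overhead for $\sigma$ close to zero, and we have not treated charging losses.

## APPENDIX

### A. PROOF OF LEMMA 1

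*Proof.* Applying a query cannot increase the total variation distance. This gives the first claim.

Let $E_i$ be the event that the attacker names household $i$. The inequality $P_i(E_i)\le1-\sigma+P_{i'}(E_i)$ holds for at least $m+1$ households $i'$, including $i$. Averaging over them gives

$$P_i(E_i)\le1-\sigma+\frac1{m+1}\sum_{i'=1}^nP_{i'}(E_i).$$

The events $E_i$ are disjoint, so $\sum_iP_{i'}(E_i)\le1$ for each $i'$. Averaging over $i$ gives the second claim. □

### B. PROOF OF THEOREM 1

*Proof.* Consider a competitive strategy with devices of size $\kappa$. All households have distinct labels throughout.

Let $K=\lfloor(T-1)/2\rfloor\ge1$ and $\theta=\min\{\tau,C/2\}$. To a point $w\in\mathbb R^K$ we assign the series

$$d_w(2j-1)=\beta+\theta w_j,\qquad d_w(2j)=\beta-\theta w_j\qquad(1\le j\le K),$$

with $d_w(t)=\beta$ in the remaining intervals. Each construction below uses finitely many points, and we choose $\beta$ so that their series are nonnegative. We have $\|d_w-d_{w'}\|=\|w-w'\|_\infty$. This remains true if only the first $T-1$ intervals are considered.

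A *step graph* is a finite graph whose vertices are placed in $\mathbb R^K$ so that adjacent vertices have maximum-norm distance $1$.

**Step 1: All edges must be protected.** Let the strategy be cooperating, and take a step graph with at most $N/3$ vertices. We claim that there are distributions $P_w$ on series of length $T-1$, supported within distance $\kappa$ of $d_w$, with

$$\mathrm{TV}(P_w,P_{w'})\le\eta\quad\text{for every edge }ww'.\tag{6}$$

Distribute the $n$ households over the vertices, with at least $2m+1$ at each. Those at $w$ consume $d_w$ in the first $T-1$ intervals. Select one household $i_w$ at each vertex, and let $P_w$ be the distribution of its first $T-1$ reports. It does not depend on the consumption in interval $T$.

Fix an edge $ww'$. Form a group from $i_w$, $i_{w'}$ and $m-1$ further households at $w'$. In interval $T$, the members of the group consume $\beta+(2\kappa+1)\tau$, and all others consume $\beta$.

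The planner achieves $(1,m)$-confusability on this population. All members of the group report the actual series of $i_{w'}$. Every other household reports its own series, which it shares with at least $m$ others.

Under the given strategy, $i_w$ has confusability zero with every household outside the group, because their distance exceeds $2\kappa$. The group has only $m$ other members. Hence $i_w$ has confusability at least $\sigma$ with each of them, including $i_{w'}$. Dropping the last interval gives (6).

If the strategy is deterministic, each $P_w$ is a point mass, so (6) holds with $0$ in place of $\eta$.

If the strategy is isolated, (6) holds for step graphs of any size. To see this, give one household the series $d_w$ and all others the series $d_{w'}$. The planner lets everybody report $d_{w'}$, so the strategy must make these two series $\sigma$-confusable.

**Step 2: Chains.** We first note that $\kappa\ge1$. Place one household at distance $2$ from $n-1$ identical ones. The planner lets everybody report the midpoint, while devices of size less than $1$ cannot produce a common series.

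Next, take a straight path with $g$ edges, where $g\eta\le1/2$. By (6), the distributions at its ends have total variation distance at most $1/2$. Their supports intersect, so $2\kappa\ge g$. We use $g=\min\{\lfloor1/(2\eta)\rfloor,\lfloor N/3\rfloor-1\}$ if this is positive, and $\kappa\ge1$ otherwise. This gives

$$\kappa=\Omega(\min\{N,1/\eta\}).\tag{7}$$

With $\eta$ replaced by $0$, this proves Part 2. It also proves Part 1 if $\min\{h,T\}\le400$, since then $\Lambda\le400$. This includes the case $\eta=0$, where $h=1$.

**Step 3: A sign matrix.** Let $k$ and $r$ be integers with $1\le r\le k/4$ and $K\ge2k\cdot11^r$. We show that some matrix $A\in\{-1,1\}^{K\times k}$ satisfies

$$\|Az\|_\infty\ge\sqrt{kr/32}\tag{8}$$

for all $z\in\{-1,0,1\}^k$ with at least $k/4$ nonzero entries.

Choose $A$ uniformly at random and fix $z$. Split the support of $z$ into $r$ blocks, each of size at least $k/(8r)$. A sum $S$ of $L$ independent signs has $\mathbb ES^2=L$ and $\mathbb ES^4\le3L^2$. The Paley–Zygmund inequality and symmetry give

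$$\Pr\big(S\ge\sqrt L/2\big)\ge\frac12\cdot\Big(\frac34\Big)^2\cdot\frac13>\frac1{11}.$$

Thus, with probability at least $11^{-r}$, each block contributes at least $\frac12\sqrt{k/(8r)}$ to a given entry of $Az$. That entry is then at least $\sqrt{kr/32}$. The probability that this fails in all rows is at most $(1-11^{-r})^K\le e^{-2k}$. There are at most $3^k<e^{2k}$ vectors $z$, so a suitable $A$ exists.

**Step 4: Cubes.** Let $\eta>0$ and $g=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$. Place each corner $\xi\in\{0,1\}^k$ of the cube at $gA\xi$, and divide each edge of the cube into $g$ equal steps. The result is a step graph with at most $g4^k$ vertices. Suppose that (6) holds for it. Then the distributions at adjacent corners have total variation distance at most $1/2$.

Draw $\xi$ uniformly and draw a series from the distribution at this corner. Let $\hat\xi$ be the first corner, in a fixed order, whose actual series is within distance $\kappa$ of the series drawn.

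For two corners that differ in one bit, the probabilities that $\hat\xi$ has this bit wrong sum to at least $1/2$. Hence each bit is wrong with probability at least $1/4$. With positive probability, at least $k/4$ bits are therefore wrong. In that event, the triangle inequality and (8) give

$$2\kappa\ge g\,\|A(\xi-\hat\xi)\|_\infty\ge\frac{\sqrt{kr/32}}{4\eta}.\tag{9}$$

**Step 5: Parameters.** Let $\min\{h,T\}>400$ and set

$$k=\Big\lfloor\frac{\min\{h,T\}}{100}\Big\rfloor,\qquad r=\min\Big\{\Big\lfloor\frac k4\Big\rfloor,\ \Big\lfloor\log_{11}\frac K{2k}\Big\rfloor\Big\}.$$

We have $k\ge4$ and $K\ge T/3$. Thus $K/(2k)\ge16\max\{1,T/h\}$, and Step 3 applies with $r\ge1$. Moreover,

$$4^k\le2^{h/50}\le\tfrac23(2^h-2)=\tfrac23\eta N.$$

So $g4^k\le N/3$, and Step 1 applies to the cube.

If $T\le h$, then $kr=\Omega(T)$. If $T>h$, then $k=\Omega(h)$ and $r=\Omega(\min\{h,\log_2(2+T/h)\})$. In both cases, (9) gives $\kappa=\Omega(\Lambda/\eta)$. This completes Part 1.

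For isolated strategies, the number of vertices is unrestricted. If $\eta=0$, arbitrarily long chains rule out every finite $\kappa$. Otherwise, chains give $\kappa=\Omega(1/\eta)$, which suffices for $T\le400$. For $T>400$, we use (9) with $k=\lfloor T/100\rfloor$ and $r=1$. This proves Part 3. □

### C. PROOF OF LEMMA 2

*Proof.* Put $\hat d(t)=\tau y_{2t-1}$ and $\hat D(t)=Cy_{2t}/2$. The interval

$$I_t=[\hat d(t)-R\tau,\ \hat d(t)+R\tau]\cap[0,\infty)$$

contains $d(t)$. Let $x(t)$ be the point of $I_t$ nearest to $\hat D(t)-X(t-1)$. Then $x(t)\ge0$ and $|x(t)-d(t)|\le2R\tau$.

We show $|X(t)-D(t)|\le RC/2$ by induction, starting from $X(0)=D(0)=0$. Since $d(t)\in I_t$, the value $x(t)$ lies between $d(t)$ and $\hat D(t)-X(t-1)$. So $X(t)$ lies between $X(t-1)+d(t)$ and $\hat D(t)$. Both are within $RC/2$ of $D(t)$, the first by induction and the second by assumption. □

### D. PROOF OF THEOREM 2

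*Proof.* By (5), STOP is only possible if $|u_j-M|<a_{2\lambda}$. The error bound follows from

$$a_{2\lambda}\le\frac{8s\sqrt\lambda}{1-2^{-1/2}}<28s\sqrt\lambda.$$

We now restrict everything to the first $J\le2T$ coordinates. Let $\Delta=\|u-v\|_\infty$. We may assume $\Delta\le s$, since otherwise the claimed bound exceeds $1$. Let $G$ be the set of candidates within distance $s$ of $u$ at the start. We run the algorithm on $w=u+\alpha(v-u)$, where $0\le\alpha\le1$. Every member of $G$ is within distance $2s$ of $w$.

**Step 1: Nearby candidates survive.** If UP occurs, (5) gives $w_j>M+a_{\ell^+}+2s$, so Line 4 keeps all of $G$. DOWN is symmetric. If STOP occurs, (5) gives

$$M-a_{2\ell^-}+2s<w_j<M+a_{2\ell^+}-2s,$$

so Line 6 keeps all of $G$. Hence $\nu(V)\ge2^{-h}$ at all times, and $V$ is never empty.

Define the *progress* of a round as $\log_2\big(\nu(V_{\rm before})/\nu(V_{\rm after})\big)\ge0$. In every run, the total progress is at most $h$. By (4), UP or DOWN at level $\ell$ makes progress at least $\ell$. In particular, there are at most $2T+h$ rounds.

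**Step 2: Two budgets.** Call a round *random* if UP or DOWN has a probability strictly between $0$ and $1$. Let $p$ be this probability and $\ell$ the corresponding level. We say that the round *fires* if this outcome occurs. Otherwise, its outcome is STOP.

Given the past, a random round has expected progress at least $\ell p$. Therefore

$$\mathbb E\sum_{\text{random rounds}}\ell p\le h.\tag{10}$$

A random round that fires makes progress at least $\ell\ge4^{-\ell}$. One that stops and has $\ell<\lambda$ makes progress at least $-\log_2(1-4^{-\ell})\ge4^{-\ell}$, by (3). It remains to consider random rounds that stop and have $\ell=\lambda$. By the choice of $\lambda$, one of two cases applies.

- *Case $\lambda>h$.* There are no such rounds. Indeed, $p>0$ and (5) place all of $G$ in the tail bounded in (4), or in its mirror image. This forces $2^{-h}\le2^{-\ell}$.
- *Case $\lambda>\log_2(2+T/h)$.* There are at most $2T$ such rounds, and $2T\cdot4^{-\lambda}\le2T/(2+T/h)^2\le h$.

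In every run, we thus have

$$\sum_{\text{random rounds}}4^{-\ell}\le2h.\tag{11}$$

**Step 3: Leakage of one round.** Write $\gamma=\tan\varphi$, and let $p'$ be the derivative of $p_\ell$. In a random round,

$$\frac{p'^2}{p(1-p)}=\frac{\ell}{s^2}\,(1+\gamma^2)^2\,p(1-p).$$

If $|\gamma|\le3$, this is at most $100\,\ell p/s^2$. If $|\gamma|>3$, we use

$$p(1-p)\le e^{-\ell|\gamma|}\le e^{-|\gamma|}e^{-3(\ell-1)}.$$

The function $(1+\gamma^2)^2e^{-|\gamma|}$ is largest at $|\gamma|=2+\sqrt3$, where it is less than $6$. Also $\ell e^{-3(\ell-1)}\le4^{1-\ell}$, because $\ell\le5^{\ell-1}$ and $e^3>20$. So the expression is at most $24\cdot4^{-\ell}/s^2$. In both cases,

$$\frac{p'^2}{p(1-p)}\le\frac{100}{s^2}\big(\ell p+4^{-\ell}\big).\tag{12}$$

**Step 4: Summing the leakage.** Let $\omega$ be the sequence of outcomes of all rounds. The candidates, the current coordinate, the median and the levels of a round are determined by the earlier outcomes and the reference. So the targets are a function of $\omega$ that does not depend on $\alpha$.

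Only finitely many sequences $\omega$ are possible. The probability $q_\alpha(\omega)$ is a product of outcome probabilities and is continuously differentiable in $\alpha$. If it vanishes at some $\alpha\in(0,1)$, so does its derivative, since it is nonnegative.

The score $\partial_\alpha\ln q_\alpha(\omega)$ is a sum with one term per round. Rounds that are not random contribute zero, because $p_\ell'=0$ wherever $p_\ell\in\{0,1\}$. Given the past, the term of a random round at coordinate $j$ has mean zero and variance

$$(v_j-u_j)^2\,\frac{p'^2}{p(1-p)}.$$

The terms are therefore uncorrelated. By (10), (11) and (12), the Fisher information satisfies

$$I(\alpha)=\mathbb E\big(\partial_\alpha\ln q_\alpha(\omega)\big)^2\le\frac{300\,h\Delta^2}{s^2}.$$

The Cauchy–Schwarz inequality now gives

$$\mathrm{TV}(Q_u,Q_v)\le\frac12\int_0^1\sum_\omega|\partial_\alpha q_\alpha(\omega)|\,\mathrm d\alpha\le\frac12\int_0^1\sqrt{I(\alpha)}\,\mathrm d\alpha.\tag{13}$$

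The right side is at most $9\sqrt h\,\Delta/s$. □

### E. PROOF OF THEOREM 3

*Proof.* The lower bounds are Theorem 1. For the upper bounds, Lemma 2 shows that it suffices to construct targets whose error has the stated order.

Let $H_j$ be the graph that joins two households if each of their first $j$ coordinates differs by at most $2$. It is known when $y_j$ is computed, and it only loses edges as $j$ grows.

Suppose that the planner achieves $(\sigma',m)$-confusability for some $\sigma'>0$. Two households with positive confusability have a common feasible series, so their distance is at most $2$. Hence every household has at least $m$ neighbors in $H_{2T}$ with a different label, and at least $m$ neighbors in every $H_j$. It suffices to make all edges of $H_{2T}$ $\sigma$-confusable.

We use the following fact, for any integer $q\ge1$:

$(*)$ *The households within $3q$ edges of $i$ in $H_j$ either form the whole component of $i$ or number more than $qm$.*

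Indeed, if they do not form the whole component, some shortest path starting at $i$ has $3q$ edges. Its vertices at positions $0,3,\dots,3(q-1)$ have disjoint closed neighborhoods. Each of these has at least $m+1$ members, all within $3q$ edges of $i$.

**First strategy: copying.** Call a component *small* if it has at most $qm$ members. A household whose component in $H_j$ is small takes as $y_j$ the $j$-th coordinate of the lowest-numbered member of that component. By $(*)$, the error is at most $6q$. To remain feasible on populations where the planner fails, we clip the target to within $6q$ of the household's own coordinate.

For $q=\lceil N\rceil$, every component is small. Neighbors in $H_{2T}$ are always in the same component, so their targets are identical. This deterministic strategy achieves $(1,m)$-confusability with error $O(N)$. It proves Part 2, and also Part 1 for $\eta=0$. From now on, let $\eta>0$.

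**Second strategy: Median Charging, then copying.** Take $h$ from (1), $q=\lceil3\sqrt h/\eta\rceil$ and $s=6q$. Let $\nu$ be uniform on the population. A household runs Algorithm 1 as long as its component is not small, and copies afterwards. Components only shrink, so it switches at most once.

Let $i$ and $i'$ be neighbors in $H_{2T}$. They run Algorithm 1 for the same number $J$ of coordinates, and their later targets are identical and deterministic. If $J=0$, we are done. Otherwise, their component in $H_J$ is not small. By $(*)$, more than $qm$ households are within distance $s$ of $i$ on the first $J$ coordinates. Their mass is at least

$$\frac qN\ge\frac1{\eta N}\ge2^{-h}.$$

Theorem 2 bounds the total variation distance by $9\sqrt h\cdot2/(6q)\le\eta$. Since $\lambda\le2\min\{h,\log_2(2+T/h)\}$, the error is at most

$$28s\sqrt\lambda=O\Big(\frac{\min\{h,\ \sqrt{h\log_2(2+T/h)}\}}{\eta}\Big).$$

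**Third strategy: independent noise.** Add to each coordinate independent noise with density $R^{-1}\cos^2(\pi z/(2R))$ on $[-R,R]$, as in [11]. This density is continuously differentiable on $\mathbb R$, and its Fisher information for shifts is $\pi^2/R^2$.

For neighbors in $H_{2T}$, we thus have $I(\alpha)\le2T\cdot4\pi^2/R^2$. The argument of (13), with an integral in place of the sum, bounds their total variation distance by $\pi\sqrt{2T}/R$. The choice $R=\pi\sqrt{2T}/\eta$ proves Part 3.

This strategy is online, so it is also a cooperating strategy. Choosing the best of the three strategies for the given $n,m,T$ and $\sigma$ gives an error of $O(\min\{N,\Lambda/\eta\})$. This proves Part 1. □
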